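\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\title{Active learning for identifying local minima of high-dimensional Gaussian processes: the optimal number of noisy evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many noisy function values are needed to tell a local minimum from a saddle point? We answer this question, up to logarithmic factors, for a Gaussian process on $\R^d$ with the Gaussian kernel. At the function levels where the prior leaves the type of a critical point undecided, active learning needs $d^{4/3}$ evaluations, far fewer than the number of Hessian entries. Designs that ignore the observed outputs, such as uncertainty sampling, need $d^{7/3}$. Without noise the two thresholds are $d^{4/3}$ and $d^2$, with no logarithmic gap. The upper bound rests on a new positive-definiteness test that keeps the speed of the Lanczos method even when the noise in each matrix--vector product is as large as the product. The test also classifies any finite set of candidates to accuracy $\epsilon$ with $\tilde O(d/\epsilon^2)$ evaluations per candidate.
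\end{abstract}

\section{Introduction}
Expensive experiments and simulations are commonly treated as black-box functions and modeled by \emph{Gaussian processes (GPs)}. \emph{Active learning (AL)} tries to save evaluations by choosing each input in the light of earlier outputs. For any given task, one would like to know how many evaluations are necessary, and how much is gained by choosing them actively.

This paper concerns the task introduced by Inatsu, Sugita, Toyoura and Takeuchi \cite{ISTT}: decide, from noisy function values alone, which points of a candidate set have zero gradient and a \emph{positive-definite (PD)} Hessian. Their method, ALOE, uses confidence intervals for the gradient and for the minimum Hessian eigenvalue $\lambda(x)$. The gradient consists of $d$ linear functionals of the GP and is easy to learn. The eigenvalue is a nonlinear function of about $d^2/2$ such functionals. Lacking a formula for its posterior variance, ALOE bounds its error through the errors of all Hessian entries. The resulting guarantee at accuracy $\epsilon$ asks for $n\gtrsim d^{10}\kappa_n\epsilon^{-10}$ evaluations, where $\kappa_n$ is the maximum information gain. It is derived from the uncertainty sampling steps only, so it does not show any benefit of reacting to the data.

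We determine the cost of the eigenvalue and the benefit of AL. Under the prior, the Hessian at $x$ is a matrix from the \emph{Gaussian orthogonal ensemble (GOE)} shifted by $-f(x)$. Given $f(x)$, the eigenvalue $\lambda(x)$ is therefore known up to a Tracy--Widom fluctuation of size $d^{-1/6}$. A critical point well below the level $-2\sqrt d$ is very likely a minimum, and one well above it very likely is not. Within $O(d^{-1/6})$ of that level the answer has to come from measurements of curvature. Our results give the number of evaluations that this takes.

\paragraph{Related works}
The link between Hessians of Gaussian fields and the GOE is classical \cite{Fy,BD}. Learning GP gradients from function values is studied in local Bayesian optimization \cite{MRT,WKGG}. With exact matrix--vector products, the Lanczos method finds an extreme eigenvalue to relative accuracy $\gamma$ in $\tilde O(\gamma^{-1/2})$ steps \cite{KW}. That about $d^{1/3}$ steps capture the GOE edge is known from the tridiagonal model \cite{EP,RRV}, and our noiseless upper bound is a restatement of this fact. Analyses of noisy power methods, including accelerated ones, require the error in every product to be small in terms of the gap and the target accuracy \cite{HP,AEM}.

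Lower bounds for matrix--vector queries appear in \cite{SER,BHSW}. Scalar queries are treated in \cite{NSW} for worst-case testing of semidefiniteness, and in \cite{Dorn} for convex minimization from exact values. These works use other matrix distributions and do not describe the posterior of the GOE edge. A factor $d$ between adaptive and non-adaptive sensing was found for a different problem, compressed principal component analysis, in \cite{SAR}.

We borrow three ideas. Momentum with a fractional-power symbol is due to Yarotsky \cite{Ya}. Maintaining partial sums on a dyadic tree comes from private counting \cite{DNPR,CSS}, and is related to nested variance reduction \cite{ZXG}. Our lower bounds adapt the revealment inequality of Schramm and Steif \cite{SS} and exploit the superconcentration of extreme eigenvalues \cite{Ch}. The noise scale $d^{-1/3}$ behind the exponent $7/3$ is the one found for the top eigenvector in \cite{BLZ}.

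\paragraph{Our contribution}
We prove that the number of evaluations needed to classify a critical point at an undecided level is as follows (Theorem~\ref{thm:main}). A tilde hides logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\hline
 & no noise & fixed noise $\sigma>0$\\ \hline
active learning & $\Theta(d^{4/3})$ & $\tilde\Theta(d^{4/3})$\\
passive designs & $\Theta(d^{2})$ & $\tilde\Theta(d^{7/3})$\\ \hline
\end{tabular}
\end{center}
Below these thresholds no method improves asymptotically on the best guess made without data. Noise thus costs a passive design a power of $d$, but costs AL at most logarithms. The reason is a PD test that uses $\tilde O(\gamma^{-1/2})$ products with constant relative noise whenever the spectrum has a square-root edge (Theorem~\ref{thm:test}). It yields the accuracy guarantee of ALOE with $\tilde O(d/\epsilon^2)$ evaluations per candidate, for every $d$ and $\epsilon$ (Theorem~\ref{thm:enum}). In comparison, the eigenvalue interval of ALOE cannot reach half-width $\epsilon$ with fewer than order $\sigma^2d^4/\epsilon^2$ evaluations, whatever the acquisition function.

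\section{Preliminaries}
\paragraph{Problem setting}
Let $d\ge2$ and let $f$ be a centered GP on $\R^d$ with kernel $\exp(-\|x-x'\|^2/2)$. Other amplitudes and length scales reduce to this case by rescaling. Evaluating at $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\N(0,\sigma^2)$ and known $\sigma\ge0$. For a finite set $\X\subset\R^d$, the target is
\[
S=\{x\in\X:\ \nabla f(x)=0,\ \lambda(x)>0\},\qquad \lambda(x)=\lambda_{\min}(\nabla^2f(x)).
\]
\begin{definition}[Active and passive methods]
An \emph{active} method chooses $x_t\in\R^d$ as a measurable function of the earlier data and an independent random seed. It is \emph{passive} if its inputs depend only on the seed. We write $\F_n$ for the $\sigma$-field generated by the seed and the first $n$ evaluations.
\end{definition}
GP posterior covariances do not depend on the outputs. Hence uncertainty sampling is passive, as is every rule based only on posterior covariances of $f$ and its derivatives at fixed points. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

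\paragraph{GP derivatives}
Fix $x$. Expanding $e^{\langle h,h'\rangle}$ in the kernel gives
\begin{equation}\label{eq:series}
f(x+h)=e^{-\|h\|^2/2}\sum_{k\ge0}f_k(h),\qquad \E[f_k(h)f_k(h')]=\frac{\langle h,h'\rangle^k}{k!},
\end{equation}
where the $f_k$ are independent homogeneous Gaussian polynomials of degree $k$. Here $f_0=f(x)$, $f_1(h)=\langle\nabla f(x),h\rangle$ and $f_2(h)=h^\top G_xh/2$, where
\[
G_x=\nabla^2f(x)+f(x)I .
\]
The matrix $G_x$ is GOE: its entries on and above the diagonal are independent centered normals, with variance $2$ on the diagonal and $1$ off it. Its law is unchanged if we condition on $f(x)$ and $\nabla f(x)$. Put
\[
\Lambda_x=\lambda_{\min}(G_x)=\lambda(x)+f(x),\qquad Y_x=-d^{1/6}(\Lambda_x+2\sqrt d).
\]
We drop the subscript when $x$ is fixed. As $d\to\infty$, $Y$ converges in law to the Tracy--Widom distribution \cite{TW}. Its distribution function $F_{\rm TW}$ is continuous and takes values in $(0,1)$. The next lemma is derived from known results in Appendix~\ref{app:enum}.

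\begin{lemma}\label{lem:edge}
There is a constant $C_*\ge1$ such that, for every $L\ge1$, with probability at least $1-e^{-L}$:
\begin{enumerate}
\item[(a)] $\|G\|\le C_*\sqrt{d+L}$;
\item[(b)] $|\Lambda+2\sqrt d|\le C_*L^{2/3}d^{-1/6}$;
\item[(c)] for all $s\ge0$, $G$ has at most $C_*(d^{1/4}s^{3/2}+L)$ eigenvalues in $[\Lambda,\Lambda+s]$.
\end{enumerate}
\end{lemma}

\section{Proposed method}
The method turns function values into noisy products with $G$, feeds these into a PD test, and locates $\Lambda$ by bisection.

\subsection{Matrix--vector products from function values}
High-order finite differences give the following, as shown in Appendix~\ref{app:enum}.
\begin{lemma}\label{lem:oracle}
Let $L\ge1$ and let $p\ge2$ be an integer. There is a procedure which, given $w\in\R^d$, makes at most $C(1+\sigma^2)dp^7$ evaluations, at points within distance $1$ of $x$ that depend only on $w$, and returns a vector. On an event of probability at least $1-e^{-L}$ determined by $(f_k)_{k>p}$, the following holds for all $w$: given $f$, the law of the returned vector is within total variation distance $Cde^{L-p}$ of $\N(Gw,\|w\|^2I)$.
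\end{lemma}
The noise has norm about $\sqrt d\,\|w\|$, which is also the size of $Gw$. After normalization we arrive at the following model.
\begin{definition}[Noisy product]
Let $A$ be a symmetric $d\times d$ matrix with $\|A\|\le1$. A \emph{noisy product} at $w$ is a fresh sample from $\N(Aw,\|w\|^2I/d)$.
\end{definition}

\subsection{Testing positive definiteness from noisy products}
The test has two parameters, a gap $\gamma\in(0,1)$ and a bound $B\ge1$. Let $T=2^J$ be the least power of two with $T\ge C_1\gamma^{-1/2}\log(dB/\gamma)$, and set
\[
\alpha=2-1/J,\qquad R=C_2J^5B,\qquad N=\lceil10^4R\rceil,\qquad \M=\{1,2,4,\dots,T\}.
\]
The large absolute constants $C_2$ and $C_1$ are fixed, in this order, in the proof of Theorem~\ref{thm:test}. In particular $J\ge2$. Define $c_s$ by $(1-\zeta)^\alpha=\sum_{s\ge0}c_s\zeta^s$. Only $c_1=-\alpha$ is negative and $\sum_sc_s=0$, so $\sum_s|c_s|=2\alpha\le4$. Let $\ell(t)$ be the largest power of two dividing $t$.

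\begin{algorithm}[h]
\caption{PD test from noisy products}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent $g_m\sim\N(0,I/d)$ for $m\in\M$, and set $u_0\gets0$, $w_0\gets0$
\FOR{$t=1,\dots,T$}
\STATE $u_t\gets-\sum_{s=1}^tc_su_{t-s}-w_{t-1}+\sum_{m\in\M,\,m\ge t}m^{-1/2}g_m$
\STATE $\Delta_t\gets u_t-u_{t-\ell(t)}$
\STATE If $\sum_{s\le t}\|\Delta_s\|^2>R$, stop and \textbf{reject}
\STATE If $t=T$, stop and \textbf{accept}
\STATE $w_t\gets w_{t-\ell(t)}+(\text{average of $N\ell(t)$ noisy products at }\Delta_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $w_t$ estimates $Au_t$. It is assembled from increments over dyadic time intervals, and an interval of length $\ell$ is measured $N\ell$ times, so every scale has the same total cost. With $\alpha=2$, line~3 would be the Chebyshev recurrence. That recurrence amplifies an eigenvalue $-\gamma$ at rate $\sqrt\gamma$, but it never damps the noise. Lowering $\alpha$ by $1/J$ keeps this rate up to a constant and damps each oscillation in proportion to its frequency.

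\subsection{Local minimum estimation}\label{sec:enum}
Given $\epsilon,\delta\in(0,1)$, put
\[
L=\log\frac{5d|\X|}{\delta\epsilon},\quad b=2C_*\sqrt{d+L},\quad \gamma=\frac{\epsilon}{8b},\quad B=C_3L^2\big(1+d^{-1/4}\epsilon^{-3/2}\big),\quad p=\lceil C_4L\rceil,
\]
where $C_3$ and then $C_4$ are large constants. For each $x\in\X$ do the following.
\begin{enumerate}
\item Estimate $f(x)$ and each $\partial_if(x)$ to within $\epsilon/4$, by averaging and finite differences (Appendix~\ref{app:enum}). Call the estimates $\hat f(x)$ and $\hat f^{(1)}_i(x)$.
\item If $\epsilon\ge4C_*L^{2/3}d^{-1/6}$, set $\hat\Lambda=-2\sqrt d$. Otherwise start from the interval $[-b/2,b/2]$. At its midpoint $z$, run Algorithm~\ref{alg} $p$ times on $A=(G-zI)/b$. Keep the upper half of the interval if most runs accept, and the lower half otherwise. Repeat until the length is at most $\epsilon/4$, and let $\hat\Lambda$ be the midpoint.
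\item Set $\hat\lambda(x)=\hat\Lambda-\hat f(x)$. Put $x$ in $\widehat S$ if $\hat\lambda(x)>0$ and $\max_i|\hat f_i^{(1)}(x)|\le\epsilon/2$.
\end{enumerate}
In step 2, products with $A$ come from Lemma~\ref{lem:oracle}. Since $b\ge\sqrt d$, their noise covariance can be raised to exactly $\|w\|^2I/d$ by adding independent noise.

\section{Theoretical results}
We begin with the test. The theorem holds for a fixed matrix and involves no prior.

\begin{theorem}\label{thm:test}
Let $A$ be symmetric with $\|A\|\le1$. Algorithm~\ref{alg} uses at most $CB\gamma^{-1/2}\log^7(dB/\gamma)$ noisy products. Moreover:
\begin{enumerate}
\item[(i)] if $A\succ0$ and $d^{-1}\tr A^{-3/2}\le B$, it accepts with probability at least $9/10$;
\item[(ii)] if $\lambda_{\min}(A)\le-\gamma$, it rejects with probability at least $9/10$.
\end{enumerate}
\end{theorem}
When the eigenvalue density of $A$ behaves like $\sqrt a$ near $a=0$, the quantity $d^{-1}\tr A^{-3/2}$ is only logarithmically large. Part (ii) needs no such condition.

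\begin{proof}
The number of products is at most $N\sum_{t<T}\ell(t)=NJT/2$, which gives the stated cost.

\emph{Step 1: generating functions.} Let $\tau$ be the time of rejection, with $\tau=\infty$ on acceptance. The average in line~7 equals $A\Delta_t+\|\Delta_t\|(N\ell(t))^{-1/2}g'_t$, where the $g_t'$ are independent $\N(0,I/d)$ vectors, independent of the $g_m$. For $1\le t<T$, put $\rho_t=\|\Delta_t\|/\sqrt N$ if $t<\tau$, and $\rho_t=0$ otherwise. Then $\rho_t$ is a function of $(g_m)_m$ and $(g'_s)_{s<t}$, and the stopping rule guarantees
\begin{equation}\label{eq:rho}
\sum_t\rho_t^2\le R/N\le10^{-4}.
\end{equation}
The map $t\mapsto t-\ell(t)$ deletes the lowest nonzero binary digit. Unrolling line~7 therefore shows that $w_t-Au_t$ is the sum of the errors made at those times $r\ge1$ for which $r\le t<r+\ell(r)$. Define
\begin{gather*}
\beta_m(\zeta)=m^{-1/2}(1+\zeta+\dots+\zeta^{m-1}),\qquad \chi_a(\zeta)=(1-\zeta)^\alpha+a\zeta,\\
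\Xi(\zeta)=\sum_{m\in\M}\beta_m(\zeta)g_m-\sum_{t=1}^{T-1}\rho_t\zeta^t\beta_{\ell(t)}(\zeta)g'_t .
\end{gather*}
The polynomial $\Xi$ has degree less than $T$, because $t+\ell(t)\le T$ for $t<T$. Let $U(\zeta)=\sum_{t\ge0}\tilde u_t\zeta^t$ be the power series that solves
\begin{equation}\label{eq:gf}
\big((1-\zeta)^\alpha I+\zeta A\big)U(\zeta)=\zeta\,\Xi(\zeta),
\end{equation}
and put $\tilde u_t=0$ for $t<0$. Comparing coefficients with line~3 gives $\tilde u_t=u_t$ for $t\le\min(\tau,T)$. Hence the test rejects if and only if
\[
V:=\sum_{t=1}^T\|\tilde u_t-\tilde u_{t-\ell(t)}\|^2>R .
\]

\emph{Step 2: the symbol.} We claim that for $a\in(0,1]$ the function $\chi_a$ has no zero in the closed unit disc, and that
\begin{equation}\label{eq:symbol}
|\chi_a(e^{i\omega})|\ge c\,(a+\omega^2)/J\qquad(|\omega|\le\pi).
\end{equation}
By conjugation it suffices to consider $\omega\in[0,\pi]$. With $r=2\sin(\omega/2)$ we have $1-e^{i\omega}=re^{i(\omega-\pi)/2}$, so
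\[
e^{-i\omega}\chi_a(e^{i\omega})=a-r^\alpha e^{i\varphi},\qquad \varphi=\frac{\pi-\omega}{2J}.
\]
For $\omega\le\pi/2$ the modulus is at least $(a+r^\alpha)\sin(\varphi/2)\ge c(a+r^\alpha)/J$. For $\omega\ge\pi/2$ we have $r^\alpha\ge\sqrt2$, and the modulus is at least $r^\alpha-1\ge c(a+r^\alpha)$. Since $r^\alpha\ge r^2/2\ge c\omega^2$, this proves \eqref{eq:symbol}. As $\omega$ runs from $0$ to $2\pi$, the curve $e^{-i\omega}\chi_a(e^{i\omega})$ starts at $a>0$, passes through the open lower half-plane to $a-2^\alpha<0$, and returns through the upper half-plane. Its winding number about zero is $-1$. That of $\chi_a(e^{i\omega})$ is thus $0$, and the argument principle completes the claim.

\emph{Step 3: proof of (i).} By Step 2, $U$ is holomorphic in the disc and continuous on its closure. Fix $\ell\in\M$. For $0<|\theta|\le\pi$ let $\Omega_\theta=\{\omega\in(-\pi,\pi]:e^{i\ell\omega}=e^{i\theta}\}$. As an identity in $L^2(d\theta)$,
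\[
\sum_{j}(\tilde u_{j\ell}-\tilde u_{(j-1)\ell})e^{ij\theta}=\frac{1-e^{i\theta}}{\ell}\sum_{\omega\in\Omega_\theta}U(e^{i\omega}).
\]
Also $\sum_{\omega\in\Omega_\theta}|\omega|^{-1}\le\ell(|\theta|^{-1}+C\log2\ell)$. By the Cauchy--Schwarz inequality, the squared norm of the right side is at most $CJ\ell^{-1}\sum_{\omega\in\Omega_\theta}|\omega|\,\|U(e^{i\omega})\|^2$. Integrating in $\theta$, using Parseval's identity, and summing over the $J+1$ values of $\ell$, we get
\begin{equation}\label{eq:V}
V\le CJ^2\int_{-\pi}^\pi|\omega|\,\|U(e^{i\omega})\|^2\,d\omega .
\end{equation}
The terms of $\Xi$ are martingale differences with isotropic conditional covariances. If $a_1,\dots,a_d$ are the eigenvalues of $A$, then \eqref{eq:gf} gives, at $\zeta=e^{i\omega}$,
\[
\E\|U\|^2=\Big(\frac1d\sum_{j=1}^d|\chi_{a_j}|^{-2}\Big)\Big(\sum_{m\in\M}|\beta_m|^2+\sum_t\E[\rho_t^2]\,|\beta_{\ell(t)}|^2\Big).
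\]
By \eqref{eq:symbol} and the inequality $|\omega|(a+\omega^2)^{-2}\le a^{-3/2}$, the first factor is at most $CJ^2B/|\omega|$. Each $|\beta_m|^2$ has integral $2\pi$. So \eqref{eq:rho} and \eqref{eq:V} give $\E V\le C_0J^5B$, with an absolute constant $C_0$ that does not depend on $C_1$ or $C_2$. Take $C_2=10C_0$ and apply Markov's inequality.

\emph{Step 4: proof of (ii).} Let $Av=-av$ with $\|v\|=1$ and $a\in[\gamma,1]$. Since $\chi_{-a}(0)>0>\chi_{-a}(1)$, the function $\chi_{-a}$ has a zero $\zeta_0\in(0,1)$. If $\zeta_0\ge1/2$, then
\[
1-\zeta_0\ge(\gamma/2)^{1/\alpha}\ge\tfrac12\gamma^{1/2}\gamma^{1/(2J)}\ge\sqrt\gamma/4,
\]
because $2^J\ge\gamma^{-1/2}$. The bound $1-\zeta_0\ge\sqrt\gamma/4$ is trivial if $\zeta_0<1/2$.

Suppose that the test accepts. Each $u_t$ is a sum of distinct increments $\Delta_s$, so $\|u_t\|\le\sqrt{TR}$. Consider the power series $\chi_{-a}(\zeta)\sum_{t\le T}\langle v,u_t\rangle\zeta^t$. It vanishes at $\zeta_0$, and its coefficients have absolute sum at most $5T^{3/2}R^{1/2}$. By \eqref{eq:gf}, its terms of degree at most $T$ add up to $\zeta\langle v,\Xi(\zeta)\rangle$. Therefore
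\begin{equation}\label{eq:small}
|\langle v,\Xi(\zeta_0)\rangle|\le5T^{3/2}R^{1/2}e^{-T\sqrt\gamma/4}\le d^{-1/2}/100 .
\end{equation}
The last inequality holds for large $C_1$, since $d^{1/2}T^{3/2}R^{1/2}\le CC_1^4(dB/\gamma)^5$ and the exponential is at most $(dB/\gamma)^{-C_1/4}$.

It remains to show that \eqref{eq:small} is unlikely. Write $\langle v,\Xi(\zeta_0)\rangle=X_1-X_2$, according to the two sums that define $\Xi$. Then $X_1\sim\N(0,s^2)$ with $s^2=d^{-1}\sum_m\beta_m(\zeta_0)^2\ge1/d$. By \eqref{eq:rho}, $\E X_2^2\le10^{-4}s^2$. The event \eqref{eq:small} forces $|X_1|\le0.1s$ or $|X_2|\ge0.09s$. These have probabilities at most $0.08$ and $0.013$.
\end{proof}

The next theorem gives the accuracy guarantee of \cite[Theorem 4.1]{ISTT} at a cost that is linear in $d$, up to logarithms.

\begin{theorem}\label{thm:enum}
For every finite $\X\subset\R^d$ and all $\epsilon,\delta\in(0,1)$, the method of \S\ref{sec:enum} makes at most
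\[
C(1+\sigma^2)\,|\X|\,d\,\epsilon^{-2}L^{C}
\]
evaluations. With probability at least $1-\delta$, every $x\in\X$ satisfies $|\hat\lambda(x)-\lambda(x)|\le\epsilon/2$ and
\begin{align*}
x\in\widehat S&\ \Rightarrow\ \max_i|\partial_if(x)|<\epsilon\ \text{ and }\ \lambda(x)>-\epsilon,\\
x\notin\widehat S&\ \Rightarrow\ \nabla f(x)\ne0\ \text{ or }\ \lambda(x)<\epsilon .
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{app:enum}. At the fluctuation scale $\epsilon\asymp d^{-1/6}$ the cost is $\tilde O(|\X|d^{4/3})$. The following lower bound, proved in Appendix~\ref{app:lower}, matches both factors.

\begin{theorem}\label{thm:lower}
Suppose that the points of $\X$ are at mutual distance at least $C\sqrt{\log(2|\X|)}$. For every $\sigma\ge0$, every active method with $n\ge|\X|$ evaluations, and every $1$-Lipschitz $\phi:\R\to\R$,
\[
\frac1{|\X|}\sum_{x\in\X}\V\big(\E[\phi(Y_x)\mid\F_n]\big)\le C\sqrt{\frac{n}{|\X|\,d^{4/3}}}\,.
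\]
For $\X=\{x\}$, the bound also holds when the prior is conditioned on any values of $f(x)$ and $\nabla f(x)$.
\end{theorem}
Taking $\phi(y)=y$ shows that $o(d^{4/3})$ evaluations per candidate remove, on average, only a vanishing fraction of the prior variance of $\lambda(x)+f(x)$. Finally, we state the thresholds for classification.

\begin{theorem}\label{thm:main}
Fix $s\in\R$ and $\sigma\ge0$. Condition the prior on
\[
\nabla f(x)=0,\qquad f(x)=-2\sqrt d-s\,d^{-1/6}.
\]
Let $e_{\rm act}(n)$ and $e_{\rm pas}(n)$ be the infima of the probability of error in deciding whether $\lambda(x)>0$, over active and over passive methods with $n$ evaluations. Let $e_0=\min\{F_{\rm TW}(s),1-F_{\rm TW}(s)\}$, the limiting error without data. Then, as $d\to\infty$:
\begin{enumerate}
\item[(i)] $e_{\rm act}(n)\to e_0$ if $n=o(d^{4/3})$, and $e_{\rm act}(n)\to0$ if $n\ge d^{4/3}(\log d)^C$. For $\sigma=0$, the condition $n/d^{4/3}\to\infty$ already gives $e_{\rm act}(n)\to0$.
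\item[(ii)] For $\sigma>0$, $e_{\rm pas}(n)\to e_0$ if $n=o(d^{7/3})$, and $e_{\rm pas}(n)\to0$ if $n\ge d^{7/3}(\log d)^C$.
\item[(iii)] For $\sigma=0$, $e_{\rm pas}(n)\to e_0$ if $n=o(d^2)$, and $e_{\rm pas}(n)\to0$ if $n\ge4d^2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. It derives the passive lower bound from the active upper bound. Because a short adaptive computation nearly determines $\Lambda$, this eigenvalue must be sensitive to weak noise spread over the whole Hessian.

\section{Conclusion}
For a GP with the Gaussian kernel, an undecided critical point can be classified with $\tilde\Theta(d^{4/3})$ noisy evaluations, and AL saves a factor $\tilde\Theta(d)$ over the best passive design. The results are theoretical. We ran no experiments, and the logarithmic factors in the method are large. The optimal rate for $\epsilon\ll d^{-1/6}$, and the noisy rate for kernels of finite smoothness, remain open.

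\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:enum}}\label{app:enum}
\begin{proof}[Proof of Lemma \ref{lem:edge}]
Part (a) follows from the standard bound $\PR(\|G\|>2\sqrt d+t)\le2e^{-t^2/4}$. By \cite[Theorem 1]{LR}, $\PR(|Y|>t)\le Ce^{-ct^{3/2}}$ for $1\le t\le d^{2/3}$. This gives (b) when $L\le cd$. For larger $L$, (b) follows from (a) after enlarging the constant.

For (c) we use three facts about the Gaussian unitary ensemble (GUE) of size $d$, normalized so that its off-diagonal entries have variance one.
\begin{itemize}
\item If independent GOE spectra of sizes $d$ and $d+1$ are merged, the even-numbered points form a GUE spectrum \cite{FR}.
\item The number of GUE eigenvalues in a half-line is distributed as a sum of independent Bernoulli variables \cite{HKPV}.
\item Its mean differs from the semicircle prediction by at most a constant \cite{GT}.
\end{itemize}
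Let $K(s)$ count the eigenvalues of $G$ that are at most $-2\sqrt d+s$. These facts give a coupling with $K(s)\le2K'+1$, where $\E K'\le C(d^{1/4}s^{3/2}+1)$ and, by Chernoff's bound, $\PR(K'\ge2\E K'+t)\le e^{-t}$. Apply this with $d^{1/4}s^{3/2}=2^jL$ and $t=3\cdot2^jL$ for all $j\ge0$. By monotonicity, outside an event of probability at most $e^{-L}/3$, we have $K(s)\le C(d^{1/4}s^{3/2}+L)$ for all $s\ge0$. Replacing $s$ by $s+CL^{2/3}d^{-1/6}$ and using (b) gives (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $s_0,\dots,s_p\in[-1,1]$ be Chebyshev nodes. Choose weights $\theta_j$ such that $\sum_j\theta_jq(s_j)=q''(0)$ for all polynomials $q$ of degree at most $p$. Bernstein's inequality gives $|q''(0)|\le p^2\max_{[-1,1]}|q|$, and the Lebesgue constant of the nodes is $O(\log p)$. Hence $\sum_j|\theta_j|\le Cp^3$.

For $\|v\|\le1$, let $y_j$ be an evaluation at $x+s_jv$, and put $\hat q(v)=\sum_j\theta_je^{s_j^2\|v\|^2/2}y_j$. Given $f$, this is normal with a known variance of at most $C\sigma^2p^6$. By \eqref{eq:series}, its mean differs from $v^\top Gv$ by at most
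\[
\mathcal B=Cp^3\sum_{k>p}\sup_{\|h\|\le1}|f_k(h)| .
\]
On the unit ball, $\E(f_k(h)-f_k(h'))^2=\|h^{\otimes k}-h'^{\otimes k}\|^2/k!\le k^2\|h-h'\|^2/k!$, and $f_k(0)=0$. The Sudakov--Fernique inequality gives $\E\sup|f_k|\le2k\sqrt{d/k!}$. Thus $\E\mathcal B\le C\sqrt d\,e^{-p}$, and $\mathcal B\le C\sqrt d\,e^{L-p}$ with probability at least $1-e^{-L}$.

For a unit vector $w$, estimate $(Gw)_i$ by $\hat q((e_i+w)/2)-\hat q((e_i-w)/2)$, using fresh evaluations for each $i$. Average $\lceil1+C\sigma^2p^6\rceil$ repetitions, and add independent noise to make the variance exactly one. The resulting vector is normal with covariance $I$, and its mean is within $2\sqrt d\,\mathcal B$ of $Gw$. This gives the total variation bound. Other vectors $w$ are handled by scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:enum}]
Fix $x$ and condition on $f$. Assume the events of Lemmas~\ref{lem:edge} and~\ref{lem:oracle}.

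For step 1, use the construction of $\hat q$ with $q'(0)$ in place of $q''(0)$ and with $v=e_i$. The weights obey the same bound. We obtain a normal estimate of $\partial_if(x)$ with variance at most $C\sigma^2p^6$ and bias at most $\mathcal B\le\epsilon/8$. Average $\lceil C(1+\sigma^2)p^6L\epsilon^{-2}\rceil$ repetitions, and estimate $f(x)$ by the mean of as many evaluations at $x$. All $d+1$ errors are then at most $\epsilon/4$ with probability at least $1-e^{-L}$. The cost is within the stated bound.

We next show that $|\hat\Lambda-\Lambda|\le\epsilon/4$. In the first case of step 2 this is Lemma~\ref{lem:edge}(b). In the second case, $\|A\|\le1$ at every midpoint $z$. If $z\ge\Lambda+\epsilon/8$, then $\lambda_{\min}(A)\le-\gamma$. If $z\le\Lambda-\epsilon/8$, then $A\succ0$, and summing Lemma~\ref{lem:edge}(c) over dyadic values of $s$ gives
\[
\frac1d\tr A^{-3/2}\le\frac{b^{3/2}}d\sum_j\big(\lambda_j(G)-\Lambda+\epsilon/8\big)^{-3/2}
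\le\frac{Cb^{3/2}}{d}\Big(d^{1/4}\log\frac{b}\epsilon+L\epsilon^{-3/2}\Big)\le B .
\]
So Theorem~\ref{thm:test} applies whenever $|z-\Lambda|\ge\epsilon/8$. There are $O(L)$ midpoints. With ideal noisy products, Hoeffding's inequality shows that all majority votes at such midpoints are correct with probability at least $1-e^{-L}$. In that case $\Lambda$ stays within $\epsilon/8$ of the current interval, and so $|\hat\Lambda-\Lambda|\le\epsilon/4$.

The number of products is at most
\[
CB\gamma^{-1/2}L^C\le C\big(d^{1/4}\epsilon^{-1/2}+\epsilon^{-2}\big)L^C\le C\epsilon^{-2}L^C ,
\]
because $d^{1/4}\epsilon^{3/2}\le CL$ in the second case. Each product costs $C(1+\sigma^2)dp^7$ evaluations, which gives the stated cost. Each is within total variation distance $Cde^{L-p}$ of an ideal product. For large $C_4$, the actual and ideal runs can therefore be coupled to agree with probability at least $1-e^{-L}$.

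The total failure probability is at most $5|\X|e^{-L}\le\delta$. Otherwise $|\hat\lambda(x)-\lambda(x)|\le\epsilon/2$ for all $x$, and both implications follow from step 3.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $\mathbb S$ be the space of traceless symmetric matrices with the Frobenius inner product. Its dimension is $D=d(d+1)/2-1\ge d^2/2$. Write
\[
G=\sqrt2\,Z+(\tr G/d)I .
\]
Then $Z$ is standard normal on $\mathbb S$ and independent of $\tr G/d\sim\N(0,2/d)$. Call a function on $\mathbb S$ \emph{invariant} if it is unchanged by orthogonal conjugation. We write $\|\cdot\|_2$ for the $L^2$ norm.

In any orthonormal basis of $\mathbb S$, a square-integrable function has an expansion $\Psi(Z)=\sum_\nu\psi_\nu H_\nu(Z)$ in products of normalized Hermite polynomials. The part $\Psi_m$ with $|\nu|=m$ does not depend on the basis, and it is invariant if $\Psi$ is. In that case the self-adjoint operator $\E[\nabla\Psi_m\otimes\nabla\Psi_m]$ commutes with orthogonal conjugation. This action is irreducible on $\mathbb S$, so the operator is a multiple of the identity. Its trace is $m\|\Psi_m\|_2^2$. Therefore, in \emph{every} orthonormal basis and for every coordinate $i$,
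\begin{equation}\label{eq:iso}
\sum_{|\nu|=m}\nu_i\psi_\nu^2=\frac mD\|\Psi_m\|_2^2 .
\end{equation}
The next lemma follows the argument of Schramm and Steif \cite{SS}. Identity \eqref{eq:iso} takes the place of their revealment bound, and it allows the measured directions to be arbitrary.

\begin{lemma}\label{lem:SS}
Suppose that, given a $\sigma$-field $\cH$, the law of $Z$ is $\N(M,I-P)$, where $M$ and $P$ are $\cH$-measurable and $0\preceq P\preceq I$. Put $\rho=\E[\tr P]/D$. For invariant $\Psi\in L^2$ and $m\ge1$,
\begin{equation}\label{eq:SS}
\|\E[\Psi_m\mid\cH]\|_2^2\le m\rho\,\|\Psi_m\|_2^2 .
\end{equation}
If $\Psi$ is also $1$-Lipschitz, then $\V(\E[\Psi\mid\cH])\le4\sqrt\rho$.
\end{lemma}
\begin{proof}
Condition on $\cH$ and expand $\Psi_m$ in an eigenbasis of $P$, with eigenvalues $p_i$. Conditionally, we may write $Z_i=M_i+\sqrt{1-p_i}\,W_i$ with $W$ standard normal. As a polynomial in $W$, the degree-$m$ Hermite part of $\Psi_m$ is $\sum_{|\nu|=m}\psi_\nu\prod_i(1-p_i)^{\nu_i/2}H_\nu(W)$. Hence, by \eqref{eq:iso},
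\[
\V(\Psi_m\mid\cH)\ge\sum_{|\nu|=m}\psi_\nu^2\prod_i(1-p_i)^{\nu_i}
\ge\sum_{|\nu|=m}\psi_\nu^2\Big(1-\sum_i\nu_ip_i\Big)=\Big(1-\frac{m\tr P}D\Big)\|\Psi_m\|_2^2 .
\]
Taking expectations and using the law of total variance gives \eqref{eq:SS}.

If $\Psi$ is $1$-Lipschitz, then $\sum_mm\|\Psi_m\|_2^2=\E\|\nabla\Psi\|^2\le1$. For every integer $K\ge0$ we get
\[
\|\E[\Psi\mid\cH]-\E\Psi\|_2\le\sum_{m=1}^K\sqrt{m\rho}\,\|\Psi_m\|_2+\Big\|\sum_{m>K}\Psi_m\Big\|_2\le\sqrt{K\rho}+(K+1)^{-1/2}.
\]
Choose $K=\lfloor\rho^{-1/2}\rfloor$, or let $K\to\infty$ if $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Sigma$ be the prior covariance of $(Z_x)_{x\in\X}$. For $A,A'\in\mathbb S$ and $h=x-x'$, differentiating the kernel gives
\[
\E[\langle A,Z_x\rangle\langle A',Z_{x'}\rangle]=\tfrac12\big((h^\top Ah)(h^\top A'h)-4h^\top AA'h+2\tr AA'\big)e^{-\|h\|^2/2}.
\]
So each off-diagonal block of $\Sigma$ has norm at most $(1+\|h\|^2)^2e^{-\|h\|^2/2}\le1/|\X|$, and $\|\Sigma\|\le2$.

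For any active method, the posterior given $\F_n$ is the usual Gaussian posterior at the realized inputs. The posterior covariance of $(Z_x)_x$ is thus $\Sigma-\Pi$, where $0\preceq\Pi\preceq\Sigma$ and $\Pi$ has rank at most $n$. The diagonal blocks $P_x$ of $\Pi$ satisfy $\sum_x\tr P_x=\tr\Pi\le2n$.

Put $\bar Y_x=-d^{1/6}(\sqrt2\lambda_{\min}(Z_x)+2\sqrt d)$. Then $\phi(\bar Y_x)$ is an invariant function of $Z_x$ with Lipschitz constant at most $\sqrt2d^{1/6}$, and $\E(Y_x-\bar Y_x)^2=2d^{-2/3}$. Lemma~\ref{lem:SS} gives
\[
\V\big(\E[\phi(Y_x)\mid\F_n]\big)\le16\,d^{1/3}\sqrt{\E[\tr P_x]/D}+4d^{-2/3}.
\]
Average over $x$, using the concavity of the square root, $D\ge d^2/2$ and $n\ge|\X|$. This proves the bound. If $\X=\{x\}$ and we condition on $f(x)$ and $\nabla f(x)$, then $f$ is still Gaussian and $G_x$ is still GOE, so the same proof applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
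Under the conditioning, $\lambda(x)>0$ if and only if $Y<s$. Since $F_{\rm TW}$ is continuous, we have two reductions.
\begin{itemize}
\item The error tends to $0$ if some estimate satisfies $d^{1/6}(\hat\Lambda-\Lambda)\to0$ in probability.
\item The optimal error tends to $e_0$ if, for every sequence of methods and every bounded Lipschitz $\phi$, $\V(\E[\phi(Y)\mid\F_n])\to0$. Indeed, squeezing the indicator of $(-\infty,s)$ between such functions gives $\PR(Y<s\mid\F_n)\to F_{\rm TW}(s)$ in probability. Here $Y$ may be replaced by the variable $\bar Y$ of Appendix~\ref{app:lower}.
\end{itemize}
We need two lemmas. The first is essentially known \cite{EP,RRV}, and we include a proof.

\begin{lemma}\label{lem:lanczos}
Let $g\sim\N(0,I)$ be independent of $G$. Let $\Lambda^{(k)}$ be the least Rayleigh quotient of $G$ on the span of $g,Gg,\dots,G^{k-1}g$. If $k/d^{1/3}\to\infty$, then $d^{1/6}(\Lambda^{(k)}-\Lambda)\to0$ in probability.
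\end{lemma}
\begin{proof}
Fix $L$ and assume the event of Lemma~\ref{lem:edge}. Put $b=2C_*\sqrt{d+L}$. Let $0=a_1\le\dots\le a_d\le1$ be the eigenvalues of $A=(G-\Lambda I)/b$, and let $g_j$ be the coordinates of $g$ in an eigenbasis. With $r=\lceil k/2\rceil$, the formula $q(\sin^2\theta)=(\sin(r\theta)/(r\sin\theta))^4$ defines a polynomial $q$ of degree $2(r-1)<k$. It satisfies $q(0)=1$ and $|q(a)|\le\min\{1,(r^2a)^{-2}\}$ on $[0,1]$. The trial vector $q(A)g$ gives
\[
0\le\Lambda^{(k)}-\Lambda\le\frac b{g_1^2}\sum_ja_jq(a_j)^2g_j^2\le\frac{Cb}{k^2g_1^2}\sum_j\frac{g_j^2}{(1+k^2a_j)^{3}} .
\]
By Lemma~\ref{lem:edge}(c), the expectation of the last sum over $g$ is at most $C(L+d^{1/4}b^{3/2}k^{-3})$, which stays bounded as $d\to\infty$. Since $L$ is arbitrary, $\Lambda^{(k)}-\Lambda=O_{\PR}(\sqrt d/k^2)=o_{\PR}(d^{-1/6})$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $\phi$ be a fixed Lipschitz function with $|\phi|\le1$, and let $\Psi=\phi(\bar Y)$. If $K=o(d^{1/3})$, then $\sum_{m=1}^K\|\Psi_m\|_2^2\to0$.
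\end{lemma}
\begin{proof}
Choose $k$ with $k/d^{1/3}\to\infty$ and $K^2k/d\to0$. Let $\cH$ be generated by $g,Zg,\dots,Z^kg$. This amounts to $kd$ adaptively chosen linear measurements of $Z$, so Lemma~\ref{lem:SS} applies with $\rho\le kd/D\le2k/d$. The matrices $\sqrt2Z$ and $G$ differ by a multiple of $I$, so they have the same Lanczos error. Hence Lemma~\ref{lem:lanczos} gives $\|\Psi-\E[\Psi\mid\cH]\|_2\to0$. With $\Psi'=\sum_{m=1}^K\Psi_m$, we obtain from \eqref{eq:SS}
\begin{align*}
\|\Psi'\|_2^2=\E[\Psi\Psi']&\le\|\Psi-\E[\Psi\mid\cH]\|_2+\|\E[\Psi'\mid\cH]\|_2\\
&\le o(1)+\sum_{m=1}^K\sqrt{m\rho}\,\|\Psi_m\|_2\le o(1)+K\sqrt\rho\to0 .\qedhere
\end{align*}
\end{proof}

\paragraph{Active methods}
The lower bound in (i) follows from Theorem~\ref{thm:lower}. For the upper bound, run step 2 of \S\ref{sec:enum} with $\X=\{x\}$, $\epsilon=d^{-1/6}/\log d$ and $\delta=1/d$. Its analysis uses only $G$ and $(f_k)_{k>p}$, so the conditioning does not affect it.

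Now let $\sigma=0$. The quotient
\[
\eta^{-2}\big(f(x+\eta e_i+\eta w)-f(x+\eta e_i)-f(x+\eta w)+f(x)\big)
\]
tends to $(\nabla^2f(x)w)_i$ as $\eta\to0$, locally uniformly in $w$. Thus $4d$ evaluations approximate $Gw$. Run $k=\min\{d,\lfloor n/(4d)\rfloor\}$ Lanczos steps with these products. Almost surely the exact iteration does not break down, so the output tends to $\Lambda^{(k)}$ as $\eta\to0$. Choose $\eta$ small enough for each $d$ and apply Lemma~\ref{lem:lanczos}. This completes (i).

\paragraph{Passive upper bounds}
For $\sigma=0$, apply the same quotient with $w=e_1,\dots,e_d$, which takes $4d^2$ evaluations.

For $\sigma>0$, call the procedure of Lemma~\ref{lem:oracle}, with $L=\log(5d)$ and $p=\lceil6L\rceil$, exactly $r=\lceil d^{1/3}\log d\rceil$ times at each $e_j$. This is a fixed design with at most $d^{7/3}(\log d)^C$ points for large $d$. Average the results and symmetrize. Up to total variation $o(1)$, we obtain $G+\sqrt\tau\,G'$, where $G'$ is an independent GOE matrix and $\tau=1/(2r)$. Dividing by $\sqrt{1+\tau}$ gives a GOE matrix whose correlation with $G$ is $\varrho=(1+\tau)^{-1/2}$. Let $\hat\Lambda$ be its minimum eigenvalue. The variable $\Lambda$ is a $\sqrt2$-Lipschitz function of the standard normal vector $G/\sqrt2$. Its Hermite expansion and the inequality $1-\varrho^m\le m(1-\varrho)$ give
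\[
\E(\hat\Lambda-\Lambda)^2\le4(1-\varrho)\le2\tau=o(d^{-1/3}).
\]

\paragraph{Passive lower bounds}
Condition on the seed. The bounds below are uniform in the design. Given $\F_n$, the law of $Z$ is $\N(M,I-P)$, where $P$ is now deterministic, has rank at most $n$, and $M\sim\N(0,P)$. Let $\Psi$ be as in Lemma~\ref{lem:sens}, expanded in an eigenbasis of $P$ with eigenvalues $p_i$. By Mehler's formula, the variables $\E[H_\nu(Z)\mid\F_n]$ are orthogonal with squared norms $\prod_ip_i^{\nu_i}$. Thus
\begin{equation}\label{eq:mehler}
\V\big(\E[\Psi\mid\F_n]\big)=\sum_{\nu\ne0}\psi_\nu^2\prod_ip_i^{\nu_i}.
\end{equation}

Let $\sigma>0$. Revealing $\tr G$ and all $f_k$ with $k\ne2$ can only decrease the posterior covariance. By \eqref{eq:series}, an evaluation at $x+h$ then amounts to observing $\langle Q,Z\rangle+\varepsilon$, where
\[
Q=2^{-1/2}e^{-\|h\|^2/2}\big(hh^\top-\|h\|^2I/d\big),\qquad\|Q\|_F\le1 .
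\]
Therefore
\begin{equation}\label{eq:cov}
I-P\succeq(I+\Gamma)^{-1},\qquad\Gamma=\sigma^{-2}\sum_{t=1}^nQ_t\otimes Q_t,\qquad\tr\Gamma\le n/\sigma^2 .
\end{equation}
Fix $\eta\in(0,1)$. At most $\eta D$ eigenvalues of $\Gamma$ exceed $n/(\eta\sigma^2D)$. So $p_i\le1-\tau$ for all $i$ outside a set $E$ of size at most $\eta D$, where $\tau=(1+n/(\eta\sigma^2D))^{-1}$. If $n=o(d^{7/3})$, then $\tau d^{1/3}\to\infty$. If instead $\sigma=0$ and $n=o(d^2)$, the rank bound gives the same conclusion for large $d$, with $\tau=1$.

By \eqref{eq:iso} and Markov's inequality, the indices $\nu$ with $|\nu|=m$ and $\sum_{i\in E}\nu_i>m/2$ have total weight $\sum\psi_\nu^2\le2\eta\|\Psi_m\|_2^2$. All other indices of degree $m$ satisfy $\prod_ip_i^{\nu_i}\le e^{-\tau m/2}$. Choose $K=o(d^{1/3})$ with $\tau K\to\infty$. Then \eqref{eq:mehler} and Lemma~\ref{lem:sens} give
\[
\V\big(\E[\Psi\mid\F_n]\big)\le2\eta+\sum_{m=1}^K\|\Psi_m\|_2^2+e^{-\tau K/2}=2\eta+o(1).
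\]
Letting $\eta\to0$ proves the lower bounds in (ii) and (iii). \qed

\section{The width of the ALOE interval}
The interval for $\lambda(x)$ in \cite[Theorem 4.1]{ISTT} has half-width at least $d\varsigma$, where $\varsigma^2$ is the largest posterior variance of a Hessian entry. Let $\sigma>0$. The posterior covariance depends only on the realized inputs, so \eqref{eq:cov} holds for active methods too. The traceless part of the Hessian is $\sqrt2Z$. Jensen's inequality therefore gives
\[
\varsigma^2\ge\frac{2\tr(I-P)}{d^2}\ge\Big(1+\frac n{\sigma^2D}\Big)^{-1}.
\]
A half-width of at most $\epsilon\le1$ thus requires $n\ge\sigma^2D(d^2/\epsilon^2-1)\ge c\,\sigma^2d^4/\epsilon^2$, as stated in the introduction.

\end{document}
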